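\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{cor}{\sc Corollary}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{definition}{\sc Definition}
\theoremstyle{definition}
\newtheorem{example}{\sc Example}
\newtheorem{remark}{\sc Remark}

\title{\bf\Large Guaranteed Stability with Responsive Couples when One Side Accepts Every Match: An Exact Condition and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We consider many-to-one matching with responsive couples, where a hospital may replace two doctors by a couple. Khare, Roy and Storcken show that a condition on each hospital separately, aversion to couple diversity, characterizes the hospital profiles that guarantee a stable matching. They observe that it is no longer necessary if doctors prefer every hospital to unemployment. First, we find the exact condition for that case. Next, we show that no simple condition can replace it. Suppose hospitals accept all $n$ doctors and have $n-k$ positions in total. For $k<0$, our condition is aversion to couple diversity. For $k=0$, no first-order sentence about hospitals' preferences expresses it. For $k\ge0$ it can be tested in time $n^{k+O(1)}$, and for fixed $k\ge3$ it cannot be tested in time $O(n^{k+1-\varepsilon})$ unless the Strong Exponential Time Hypothesis fails. For unrestricted $k$, testing it is coNP-complete. These lower bounds hold with one couple and capacities two. Finally, we show that recognizing the couples' profiles that guarantee a stable matching is coNP-hard when hospitals accept all doctors.
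\end{abstract}

\section{Introduction}

\subsection{Background of the problem}
A market for doctors and hospitals need not have a stable matching when some doctors apply as couples (Roth \cite{roth}), and deciding whether it has one is NP-complete (Ronn \cite{ronn}). For hospitals with one position, Klaus and Klijn \cite{kk} obtain existence when couples have responsive preferences; see also Klaus, Klijn and Nakamura \cite{kkn}. Cs\'aji, Manlove, McBride and Trimble \cite{cmmt} give algorithms and hardness results for a wider class of couples.

Khare, Roy and Storcken \cite{krs} allow a hospital to compare a couple, as a set, with two of its doctors. Responsiveness then ceases to ensure existence. They ask which preferences of one side \emph{guarantee} a stable matching, whatever the preferences of the other side. Their answer is \emph{aversion to couple diversity} for hospitals and \emph{extreme-altruism} for couples. Khare and Roy \cite{kr} study similar questions for non-responsive couples, mainly under a common ranking of the doctors.

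\subsection{Motivation of the problem}
The two conditions of \cite{krs} are attractive because they can be checked one agent at a time. The arguments for their necessity, however, let agents on the other side refuse matches. In many labor markets every job is better than none.

For doctors who are averse to unemployment in this sense, aversion to couple diversity remains sufficient but is not necessary \cite[Example 3 and Corollary 3]{krs}. The exact condition is left undetermined there. We ask how far the sufficient condition can be weakened, and whether the weakest one can still be stated and checked easily. We also ask the second question for couples, when hospitals accept all doctors.

\subsection{Contribution of the paper}
First, we characterize the hospital profiles that guarantee a stable matching for unemployment-averse doctors (Theorem \ref{exact}). A hospital's taste for a diverse couple matters exactly when the other hospitals can absorb the better candidates for its last position. The theorem covers any number of couples, any capacities of at least two, and any sets of acceptable doctors. Whenever the guarantee holds, hospital proposing deferred acceptance finds a stable matching. The doctor proposing algorithm used in \cite{krs} may fail to do so.

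Next, we prove lower bounds that apply to every necessary and sufficient condition (Theorem \ref{lower}). Suppose that hospitals accept all $n$ doctors and have $n-k$ positions in total. Table \ref{summary} shows how the answer depends on $k$; SETH is the Strong Exponential Time Hypothesis. The lower bounds hold with one couple, capacities two, and a single comparison at a single hospital that conflicts with aversion to couple diversity. The bound for $k=0$ needs no complexity assumption.

\begin{table}[ht]
\centering
\begin{tabular}{l p{10.2cm}}
\hline
$k<0$ & Aversion to couple diversity is necessary and sufficient.\\
$k=0$ & There is a polynomial-time test, but no first-order condition is necessary and sufficient.\\
$k\ge 0$ fixed & There is a test in time $n^{k+O(1)}$. For $k\ge3$, under SETH, there is none in time $O(n^{k+1-\varepsilon})$.\\
$k$ arbitrary & The problem is coNP-complete.\\
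\hline
\end{tabular}
\caption{Hospital profiles that guarantee stability when every match is acceptable to both sides.}
\label{summary}
\end{table}

Finally, suppose that hospitals accept all doctors and there are as many positions as doctors, while doctors may refuse hospitals. Corollary 2(ii) of \cite{krs} states that extreme-altruism is still necessary. We give a counterexample, and we show that no condition testable in polynomial time can take its place unless $\mathrm P=\mathrm{NP}$ (Theorem \ref{couples}).

Several of our tools come from markets without couples. Kobayashi and Matsui \cite{km} and Gonczarowski \cite{gon} study which matchings one side can force with few or no refusals. The latter also finds a sharp change at balanced markets. Haeringer and Iehl\'e \cite{hi} identify impossible matches from one side's preferences. The combinatorial core of our condition is the question of which objects a serial dictatorship can allocate. This is NP-hard (Saban and Sethuraman \cite{ss}; Asinowski, Keszegh and Miltzow \cite{akm}). Our matching test and our variable and clause gadgets follow \cite{akm}, and we split variables into blocks as P\u{a}tra\c{s}cu and Williams \cite{pw} do. The main new step is the equivalence between this question and guaranteed stability with couples. It requires control of stable matchings in which a doctor envies his or her own partner, a possibility that has no counterpart in markets of singles.

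\subsection{Organization of the paper}
Section \ref{frame} gives the model and two lemmas, and Section \ref{examples} gives two examples. Section \ref{hospsec} proves the characterization. Sections \ref{lowersec} and \ref{couplesec} prove the lower bounds for hospitals and for couples. Section \ref{conc} concludes.

\section{The framework}\label{frame}
We use the model of \cite{krs}. There are finite sets $H$ of hospitals and $D$ of doctors. Hospital $h$ has capacity $\kappa_h\ge2$ and a set $D_h\subseteq D$ of acceptable doctors. We put
\[ n=|D|,\qquad K=\sum_{h\in H}\kappa_h . \]
The set $C$ of couples consists of disjoint pairs of doctors, and the remaining doctors are single. Either member of a couple may be called $f$, the other being $m$. Unemployment is denoted by $\lambda$; the word ``hospital'' never refers to $\lambda$.

\subsection{Matching}
A matching $\mu$ gives each doctor $d$ an assignment $\mu(d)\in H\cup\{\lambda\}$, such that the set $\mu(h)$ of doctors at $h$ satisfies $|\mu(h)|\le\kappa_h$ and $\mu(h)\subseteq D_h$. The last requirement is harmless, since it holds at every stable matching in the sense of \cite{krs}. Hospital $h$ is \emph{full} if $|\mu(h)|=\kappa_h$, and otherwise has a \emph{vacancy}. For $c=\{f,m\}$ we write $\mu(c)=(\mu(f),\mu(m))$.

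\subsection{Preferences}
Hospital $h$ has a strict order $P_h$ on the subsets of $D_h$ of size at most $\kappa_h$. It is \emph{responsive}: the empty set is worst, and adding the same new doctor to two sets does not change their order. We write $dP_hd'$ for $\{d\}P_h\{d'\}$, and say that $h$ ranks $d$ above $d'$. We call $P_h$ \emph{lexicographic} if it orders sets by total utility, the $j$-th ranked doctor having utility $2^{-j}$.

Doctor $d$ has a strict order $P_d$ on $H\cup\{\lambda\}$, with weak part $R_d$. A couple $c=\{f,m\}$ has a strict order $P_c$ on $(H\cup\{\lambda\})^2$. It is \emph{responsive}: improving one member's assignment, with the other's fixed, improves the pair.

An \emph{extension} of a profile $P_H$ of hospitals' preferences, or of a profile $P_C$ of couples' preferences, supplies preferences for all other agents. An extension is \emph{unemployment-averse} if $hP_d\lambda$ for all $h\in H$ and $d\in D$.

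\begin{definition}
A profile $P_H$ is \emph{safe} if a stable matching exists at each of its unemployment-averse extensions. A profile $P_C$ is \emph{safe} if a stable matching exists at each of its extensions in which $D_h=D$ for all $h\in H$.
\end{definition}

\subsection{Stability}
Hospital $h$ \emph{wants} $d$ at $\mu$ if $d\in D_h\setminus\mu(h)$ and either $h$ has a vacancy or it ranks $d$ above some member of $\mu(h)$. By convention, $\lambda$ wants every employed doctor.

\begin{definition}\label{block}
A single doctor $s$ blocks $\mu$ with $x\in H\cup\{\lambda\}$ if $xP_s\mu(s)$ and $x$ wants $s$. A couple $c=\{f,m\}$ blocks $\mu$ with $(x,y)$ if $(x,y)P_c\mu(c)$ and one of the following holds.
\begin{enumerate}[(i)]
\item We have $x\ne y$ or $x=y=\lambda$. Moreover, $x$ equals $\mu(f)$ or wants $f$, and $y$ equals $\mu(m)$ or wants $m$.
\item We have $x=y=h\in H$, and $((\mu(h)\setminus D')\cup\{f,m\})P_h\mu(h)$ for some $D'\subseteq\mu(h)\setminus\{f,m\}$.
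\end{enumerate}
A matching is \emph{stable} if no single doctor and no couple blocks it.
\end{definition}

We call $\mu$ \emph{individually stable} if it would be stable were all doctors single. That is, there are no $d\in D$ and $x\in H\cup\{\lambda\}$ such that $xP_d\mu(d)$ and $x$ wants $d$.

\subsection{Algorithm}
In the hospital proposing deferred acceptance algorithm (HPDA) of Gale and Shapley \cite{gs}, hospitals offer their vacant positions to acceptable doctors in order of rank. Each doctor keeps the best offer that he or she prefers to $\lambda$. We use two classical facts; see Roth and Sotomayor \cite[Chapter 5]{rs}.

\begin{remark}\label{classical}
(i) The outcome of HPDA is individually stable, and every hospital weakly prefers it to every individually stable matching. (ii) The same doctors are employed at all individually stable matchings.
\end{remark}

The next two lemmas describe how stability and individual stability can differ. The first is in essence the argument of \cite[Lemmas 1--5]{krs}.

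\begin{definition}
A \emph{violation} is a tuple $(h,f,m,d_1,d_2)$ with $\{f,m\}\in C$ and $f,m,d_1,d_2\in D_h$, such that $fP_hd_1P_hd_2P_hm$ and $\{f,m\}P_h\{d_1,d_2\}$.
\end{definition}

In these terms, $P_H$ has \emph{aversion to couple diversity} if there is no violation in which $h$ ranks more than $\kappa_h$ doctors above $m$.

\begin{lemma}\label{one}
Let $\mu$ be individually stable but not stable. Then there is a violation $(h,f,m,d_1,d_2)$ such that $h$ is full, $d_1$ and $d_2$ are the two worst members of $\mu(h)$, neither $f$ nor $m$ is in $\mu(h)$, and $c=\{f,m\}$ prefers $(h,h)$ to $\mu(c)$.
\end{lemma}
\begin{proof}
Some couple $c$ blocks $\mu$. By responsiveness one member, say $m$, prefers the new assignment to $\mu(m)$. By individual stability, that assignment does not want $m$. So the block is of type (ii), at a hospital $h$ that is full and ranks all of $\mu(h)$ above $m$.

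If $f\in\mu(h)$, then $h$ gives up at least one doctor and gains only $m$, which is no improvement. Thus $f\notin\mu(h)$, and $h$ gives up at least two doctors. Its best option is to give up just its two worst, $d_1P_hd_2$. Responsiveness gives $\{f,m\}P_h\{d_1,d_2\}$. Since $d_2P_hm$, this forces $fP_hd_1$.
\end{proof}

\begin{lemma}\label{two}
Let $\sigma$ be stable. Suppose that a hospital $g$ wants $d$ at $\sigma$ and $gP_d\sigma(d)$. Then $d$ belongs to a couple $c=\{d,d'\}$, hospital $g$ is full, and $d'$ is the unique member of $\sigma(g)$ ranked below $d$. Moreover, $(\sigma(d),g)P_c(g,\lambda)$, where the first coordinate refers to $d$.
\end{lemma}
\begin{proof}
A single doctor $d$ would block with $g$, so $d$ has a partner $d'$. If $d'\notin\sigma(g)$, the couple blocks with $(g,\sigma(d'))$. So $d'\in\sigma(g)$. If $g$ has a vacancy, or a member other than $d'$ ranked below $d$, the couple blocks with $(g,g)$. This proves the first assertion. If the second fails, the couple blocks with $(g,\lambda)$.
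\end{proof}

\section{The known conditions are not necessary for safety}\label{examples}
Our first example shows that the effect of a violation at one hospital depends on the rankings of the others.

\begin{example}\label{ex1}
Let $H=\{h_1,h_2\}$, with capacities two, and $D=\{f,m,s_1,s_2\}$, with one couple $c=\{f,m\}$. Hospital $h_1$ has ranking $f,s_1,s_2,m$ and prefers $\{f,m\}$ to $\{s_1,s_2\}$. Consider unemployment-averse preferences in which $f$ ranks $h_2$ first, the other doctors rank $h_1$ first, and $(h_1,h_1)P_c(h_2,h_2)$.
\begin{enumerate}[(i)]
\item Let $h_2$ have ranking $s_2,m,f,s_1$, as in \cite[Example 3]{krs}. The hospital profile is safe, because each hospital can be given its two best doctors. Yet at the preferences above, doctor proposing deferred acceptance puts $s_1,s_2$ at $h_1$ and the couple at $h_2$, and the couple blocks with $(h_1,h_1)$.
\item Let $h_2$ have ranking $f,m,s_2,s_1$. By Lemma \ref{two}, a stable matching must put $f$ at $h_2$, and then $s_1,s_2$ at $h_1$. The couple blocks with $(h_1,h_1)$, so the hospital profile is not safe.
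\end{enumerate}
\end{example}

A couple $c$ satisfies \emph{extreme-altruism} \cite{krs} if the following holds for both ways of naming its members $f$ and $m$. For all $h\in H$ with $\kappa_h\le n-2$ and all $x,y\in H\cup\{\lambda\}$,
\[ xP_fh,\quad xR_fy,\quad yR_m\lambda\qquad\text{imply}\qquad (x,y)P_c(h,h). \]

\begin{example}\label{ex2}
Take the agents and capacities of Example \ref{ex1}, so that $K=n$. Let the couple order pairs by the sum of its members' utilities. Choose these, without ties, so that $u_f(\lambda)=u_m(\lambda)=0$ and, for both hospitals $g$, $u_f(g)\in(-2,-1)$ and $u_m(g)\in(2,3)$. Each pair $(g,g)$ has utility in $(0,2)$. Taking $x=y=\lambda$ shows that extreme-altruism fails at both hospitals.

Now let hospitals accept all doctors. At an individually stable matching $f$ is unemployed. Some hospital therefore has a vacancy, and so $m$ is employed. The couple's utility exceeds $2$, and the matching is stable by Lemma \ref{one}. Thus $P_C$ is safe, contrary to \cite[Corollary 2(ii)]{krs}.
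\end{example}

\section{The exact condition on hospitals' preferences}\label{hospsec}
In view of Example \ref{ex1}, an exact condition must involve the hospitals jointly.

\begin{definition}\label{exposed}
A violation $(h,f,m,d_1,d_2)$ is \emph{exposed} if there is a matching $\nu$ such that
\begin{enumerate}[(a)]
\item $\nu(h)$ consists of $\kappa_h-1$ doctors whom $h$ ranks above $d_2$, including $d_1$ and excluding $f$;
\item every doctor whom $h$ ranks above $d_2$ is employed at $\nu$; and
\item no hospital other than $h$ wants an unemployed doctor at $\nu$.
\end{enumerate}
\end{definition}

At $\nu$, hospital $h$ has one position left. Every candidate better than $d_2$ has been hired, and no other hospital would release a doctor in favor of an unemployed one. The definition refers only to $P_H$.

\begin{remark}\label{aonly}
Aversion to couple diversity fails if and only if some violation admits a matching satisfying (a). Indeed, under (a), the members of $\nu(h)$ together with $f$ and $d_2$ are $\kappa_h+1$ doctors above $m$. Conversely, take a violation with more than $\kappa_h$ doctors above $m$, and replace $d_1,d_2$ by the two doctors immediately above $m$. By responsiveness this is again a violation. At least $\kappa_h$ doctors now lie above $d_2$, so (a) can be met.
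\end{remark}

\begin{theorem}\label{exact}
Let $P_H$ be a profile of responsive hospital preferences.
\begin{enumerate}[(i)]
\item If no violation is exposed, then the outcome of HPDA is stable at every unemployment-averse extension of $P_H$.
\item If some violation is exposed, then some unemployment-averse extension of $P_H$ has no stable matching.
\end{enumerate}
\end{theorem}

\begin{proof}
{[Part (i)]} Suppose that the outcome $\mu$ of HPDA is not stable at some unemployment-averse extension. Take the violation $(h,f,m,d_1,d_2)$ given by Lemma \ref{one}. We expose it by following a rejection chain, in the manner of McVitie and Wilson \cite{mw}.

Every matching $\nu$ in the chain has $\nu(h)=\mu(h)\setminus\{d_2\}$, and so satisfies (a). Say that a hospital $g\ne h$ is \emph{open} to $d$ if it wants $d$ at $\nu$. Say that $h$ is open to $d$ if $d\notin\nu(h)$ and $dP_hd_2$. A doctor is \emph{content} if he or she prefers the current assignment to every open hospital. We maintain the property that all doctors are content, except possibly one unemployed doctor.

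Start from $\mu$ and make $d_2$ unemployed. A hospital is now open to $d\neq d_2$ exactly when it wants $d$ at $\mu$, so the property holds. Whenever an unemployed doctor $e$ is not content, let $g$ be the best hospital for $e$ among those open to $e$.

We claim that $g\ne h$. Otherwise, assign $e$ to $h$. Then $h$ is full of doctors above $d_2$, so it wants only doctors to whom it was open. The other hospitals are unchanged, and nobody prefers $\lambda$ to a hospital. The resulting matching is therefore individually stable. It gives $h$ the set $(\mu(h)\setminus\{d_2\})\cup\{e\}$, which $h$ prefers to $\mu(h)$. This contradicts Remark \ref{classical}(i).

Assign $e$ to $g$ and, if $g$ was full, dismiss its worst member. No hospital becomes open to a doctor to whom it was not open before. So everyone is content, except possibly the dismissed doctor. Each such step improves one hospital and leaves the others unchanged. The chain thus ends at a matching $\nu$ where all doctors are content. By unemployment aversion, no hospital is open to an unemployed doctor at $\nu$. This gives (b) and (c).

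\medskip\noindent
[Part (ii)] Let $\nu$ expose $(h,f,m,d_1,d_2)$.

\smallskip\noindent\emph{Step 1: a reference matching.}
Obtain $\mu$ from $\nu$ by moving $d_2$ to $h$. If $d_2$ was employed at $\nu$, put $h^*=\nu(d_2)$; by (a), $h^*\ne h$. If in addition $h^*$ accepts some doctor who is unemployed at $\nu$, let $z$ be the best such doctor for $h^*$, and assign $z$ to $h^*$ in $\mu$. We have:
\begin{enumerate}[(A)]
\item At $\mu$, hospital $h$ is full, its worst member is $d_2$, and it holds $d_1$ but neither $f$ nor $m$.
\item If $h^*$ is defined, then it wants $d_2$ at $\mu$. Either it has a vacancy at $\mu$, or it is full and $z$ is its worst member.
\item No hospital wants, at $\mu$, a doctor who is unemployed at $\nu$.
\end{enumerate}
Here (A) follows from (a). If $h^*$ is defined and $z$ is not, then $h^*$ has a vacancy at $\mu$. If $z$ is defined, then by (c), $h^*$ is full at $\nu$ and ranks all of $\nu(h^*)$, including $d_2$, above $z$. This gives (B). Property (C) holds for $h$ by (b) and (A), for $h^*$ by (B) and the choice of $z$, and for the other hospitals by (c).

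\smallskip\noindent\emph{Step 2: the extension.}
Call $(d,g)\in D\times H$ a \emph{claim} if $g=\mu(d)$ or $(d,g)=(d_2,h^*)$. Each doctor has at most one claim at a hospital other than $h$. For $d\in D_g$, let $\rho_g(d)\in\{1,\dots,n\}$ be the number of doctors in $D_g$ whom $g$ ranks weakly below $d$. For $x\in H\cup\{\lambda\}$, put
\[
\beta_d(x)=\begin{cases}
(2n+1)\rho_h(d)&\text{if } x=h\text{ and } d\in\mu(h)\cup\{m\},\\
\rho_x(d)&\text{if } x\ne h\text{ and }(d,x)\text{ is a claim},\\
0&\text{otherwise.}
\end{cases}
\]
Let $u_d(\lambda)=0$, and choose $u_d(g)\in(\beta_d(g),\beta_d(g)+\frac12)$ for $g\in H$. Doctors order assignments by $u_d$, and couples order pairs by the sum of their members' utilities. A generic choice has no ties and defines a responsive, unemployment-averse extension.

Each doctor $d\ne m$ who is employed at $\mu$ ranks $\mu(d)$ first. Doctor $m$ ranks $h$ first and, if employed at $\mu$, ranks $\mu(m)$ second. Doctor $d_2$ ranks $h^*$ second, if it is defined.

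Assume for contradiction that $\sigma$ is stable at this extension.

\smallskip\noindent\emph{Step 3: claims are respected, even between partners.} We show:
\begin{equation}\label{star}
\text{if $(d,g)$ is a claim and $gP_d\sigma(d)$, then $g$ does not want $d$ at $\sigma$.}
\end{equation}
Otherwise Lemma \ref{two} gives a partner $d'\in\sigma(g)$ with $dP_gd'$ and
\begin{equation}\label{ineq}
u_d(\sigma(d))+u_{d'}(g)>u_d(g).
\end{equation}
If $g=h$, then $\beta_d(h)-\beta_{d'}(h)\ge2n+1$ and $\beta_d(\sigma(d))\le n$. If $g\ne h$, then $\beta_d(g)-\beta_{d'}(g)\ge1$ and $\beta_d(\sigma(d))=0$. For the last equality, note that apart from $g$, the function $\beta_d$ can be positive only at $h$, and in that case $d$ prefers $h$ to $g$. In both cases $\beta_d(g)\ge\beta_d(\sigma(d))+\beta_{d'}(g)+1$, which contradicts \eqref{ineq}.

\smallskip\noindent\emph{Step 4: the contradiction.}
The couple $\{f,m\}$ gets utility above $2n+1$ from $(h,h)$, and below $2n+1$ from any pair not involving $h$. If $\sigma(h)=\mu(h)$, it therefore blocks by replacing $d_1$ and $d_2$. So some member of $\mu(h)$ is missing from $\sigma(h)$. By \eqref{star}, $h$ ranks all of $\sigma(h)$ above that member, and hence above $d_2$. In particular $d_2,m\notin\sigma(h)$.

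It follows that every doctor $d$ who is employed at $\mu$ weakly prefers $\mu(d)$ to $\sigma(d)$. By \eqref{star}, each hospital $g$ satisfies one of the following:
\begin{enumerate}[(I)]
\item $\mu(g)\subseteq\sigma(g)$;
\item $g$ is full at $\sigma$ and ranks all of $\sigma(g)$ above some member of $\mu(g)$.
\end{enumerate}
In either case $|\sigma(g)|\ge|\mu(g)|$, and $g$ wants at $\mu$ every doctor in $\sigma(g)\setminus\mu(g)$. By (C), a doctor $d$ who is unemployed at $\nu$ therefore has $\sigma(d)\in\{\mu(d),\lambda\}$. Doctors unemployed at $\mu$ are unemployed at $\nu$, so they remain unemployed at $\sigma$. Counting now shows that $\mu$ and $\sigma$ employ the same doctors, and that $|\sigma(g)|=|\mu(g)|$ for all $g$. Hence
\begin{equation}\label{same}
\sigma(d)=\mu(d)\quad\text{for every $d$ who is unemployed at $\nu$.}
\end{equation}

Since $\sigma(d_2)\ne\mu(d_2)$, doctor $d_2$ is employed at $\nu$, and $h^*$ is defined. Alternative (II) fails for $h^*$. Indeed, by (B) and \eqref{same}, either $h^*$ has a vacancy at $\sigma$, or $\sigma(h^*)$ contains $z$, the worst member of $\mu(h^*)$. Thus $\sigma(h^*)=\mu(h^*)$, and $h^*$ wants $d_2$ at $\sigma$. But $d_2$ is at neither $h$ nor $h^*$, and so prefers $h^*$ to $\sigma(d_2)$. This contradicts \eqref{star}.
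\end{proof}

When hospitals accept all doctors, the form of the condition depends on the number of positions.

\begin{cor}\label{size}
Suppose $D_h=D$ for all $h\in H$, and let $k=n-K$.
\begin{enumerate}[(i)]
\item If $k<0$, then $P_H$ is safe if and only if it has aversion to couple diversity.
\item If $k\ge0$, then a matching satisfying (a) exposes the violation if and only if the following hold: its set $Z$ of unemployed doctors has size $k+1$; hospital $h$ ranks no member of $Z$ above $d_2$; and every other hospital is full of doctors whom it ranks above all of $Z$. Safety can be decided in time $n^{k+O(1)}$.
\end{enumerate}
\end{cor}
\begin{proof}
If $k<0$, then any choice of $\nu(h)$ satisfying (a) leaves $n-\kappa_h+1\le K-\kappa_h$ doctors. They can all be employed at other hospitals, and then (b) and (c) hold. Now apply Remark \ref{aonly} and Theorem \ref{exact}.

If $k\ge0$, then (a) leaves someone unemployed. By (c) all other hospitals are full, so $|Z|=k+1$. The remaining requirements restate (b) and (c). For a given violation and a given $Z$, finding $\nu$ is a perfect matching problem between $D\setminus Z$ and $K-1$ positions, with one position of $h$ reserved for $d_1$. There are at most $n^4$ violations and $n^{k+1}$ sets $Z$.
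\end{proof}

In particular, one more position at $h_2$ makes the profile of Example \ref{ex1}(i) unsafe.

\section{Lower bounds for conditions on hospitals' preferences}\label{lowersec}
Corollary \ref{size}(ii) searches over sets of $k+1$ doctors and solves a matching problem for each. We now show that no essentially simpler description of safety exists.

By Theorem \ref{exact}, safety depends on hospitals' preferences only through their restrictions to sets of at most two doctors. The input to the decision problem consists of these restrictions, listed explicitly, together with $C$ and the capacities. SETH \cite{ip} asserts that for every $\delta>0$ there is a $w$ such that satisfiability of $w$-CNF formulas with $t$ variables cannot be decided in time $O(2^{(1-\delta)t})$.

\begin{definition}
A \emph{basic statement} has a fixed number of doctors and hospitals as arguments. Its truth may depend in any way on $H$, $D$, $C$, the capacities, the arguments, and the preferences of the hospitals among its arguments. A condition on $P_H$ is \emph{first-order} if it is expressed by a single sentence built from basic statements with Boolean connectives and quantifiers over doctors and hospitals.
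\end{definition}

Aversion to couple diversity is first-order, since it says that one basic statement holds for every hospital. So is any condition that inspects a bounded number of hospitals at a time.

Call $P_H$ \emph{plain} if there is exactly one couple and exactly one violation, and every hospital has capacity two, accepts all doctors and has a lexicographic preference.

\begin{theorem}\label{lower}
\begin{enumerate}[(i)]
\item Deciding whether $P_H$ is safe is coNP-complete, even for plain profiles.
\item Fix $k\ge3$ and $\varepsilon>0$. Under SETH, safety of plain profiles with $n-K=k$ cannot be decided in time $O(n^{k+1-\varepsilon})$.
\item No first-order condition is equivalent to safety, even for plain profiles with $n=K$.
\end{enumerate}
\end{theorem}

All three parts use one construction. A \emph{list system} consists of a set $I$ of rows, disjoint sets $Y$ and $V$ of items, and a ranking of $Y\cup V$ for each row. We require $r=|Y|+|V|-|I|\ge1$. A \emph{solution} is an injection $\tau:I\to Y\cup V$ such that the set $Z$ of the $r$ unused items lies in $V$, and each row $i$ ranks $\tau(i)$ above all of $Z$.

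From a list system we build a plain profile. The hospitals are $h$, $a$, $a'$ and $g_i$ for $i\in I$. The doctors are a couple $\{f,m\}$ and the following singles: $d_1$, $d_2$, $e$, a doctor $p_i$ for each $i\in I$, and the items. The rankings are given in Table \ref{ranks}.

\begin{table}[ht]
\centering
\begin{tabular}{l l}
\hline
$h$ & all $p_i$, \ $e$, \ $Y$, \ $f,\ d_1,\ d_2,\ m$, \ $V$\\
$a$ & $f,\ m$, \ the others\\
$a'$ & $d_2,\ e$, \ the others, \ $f,\ m$\\
$g_i$ & $p_i$, \ the items as ranked by row $i$, \ the others, \ $f,\ m$\\
\hline
\end{tabular}
\caption{Rankings from best to worst. Unspecified orders follow a fixed order of $D$.}
\label{ranks}
\end{table}

All capacities are two and all preferences are lexicographic. Every hospital except $h$ ranks $f$ and $m$ consecutively, so $(h,f,m,d_1,d_2)$ is the only violation. Also $n=5+2|I|+r$ and $K=6+2|I|$, so that $n-K=r-1$.

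\begin{lemma}\label{lists}
This profile is safe if and only if the list system has no solution.
\end{lemma}
\begin{proof}
Given a solution $\tau$, the violation is exposed by the matching
\[ \nu(h)=\{d_1\},\quad \nu(a)=\{f,m\},\quad \nu(a')=\{d_2,e\},\quad \nu(g_i)=\{p_i,\tau(i)\}. \]
Conversely, let $\nu$ expose it, and let $Z$ be as in Corollary \ref{size}(ii), so that $|Z|=r$. The ranking of $h$ gives $Z\subseteq V\cup\{d_2,m\}$. Each of $a$ and $a'$ ranks two doctors above all of $Z$, so $Z\subseteq V$. Each $g_i$ holds two doctors ranked above all of $Z$, and at least one of them is an item. Call it $\tau(i)$. Since exactly $|I|$ items lie outside $Z$, the map $\tau$ is a solution. The lemma now follows from Theorem \ref{exact}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
We give only the beginning of each row. It continues with the missing items of $V$ and then the missing items of $Y$, in a fixed order.

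\medskip\noindent
[Parts (i) and (ii)] Take a CNF formula with $t$ variables and $q$ clauses, and split the variables into $r$ nonempty blocks. Let $V_i$ be the set of truth assignments to block $i$, and let $V$ be the disjoint union of the $V_i$. Say that $v\in V_i$ satisfies a clause if it makes one of its literals true. Let $Y$ consist of items $x_i$ and $y_{j,i}$, for $1\le i\le r$ and $1\le j\le q$. There are two kinds of rows.
\begin{itemize}
\item For each $v\in V_i$, a \emph{selection row} begins with $x_i,\ v$.
\item For each clause $j$ and block $i$, a \emph{clause row} $(j,i)$ begins with $y_{j,1},\dots,y_{j,r-1}$, then the members of $V_i$ that do not satisfy clause $j$, then $y_{j,r}$.
\end{itemize}
There are $|V|+qr$ rows and $|V|+qr+r$ items, as required. We claim that a solution exists if and only if the formula is satisfiable.

Let $(z_1,\dots,z_r)$ be a satisfying assignment. Give $x_i$ to the selection row of $z_i$, and give every other $v\in V$ to its own selection row. For each clause $j$, choose $i$ such that $z_i$ satisfies it. Give $y_{j,r}$ to row $(j,i)$, and give $y_{j,1},\dots,y_{j,r-1}$ to the other rows of that clause. This is a solution with $Z=\{z_1,\dots,z_r\}$.

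Conversely, take a solution. The selection row of any $v\in Z\cap V_i$ must receive $x_i$. So $Z$ contains at most one, and hence exactly one, member $z_i$ of each $V_i$. The $|V|$ selection rows can receive only items in $\{x_1,\dots,x_r\}\cup(V\setminus Z)$, and so they use all of these. Suppose that no $z_i$ satisfies clause $j$. Then its $r$ rows can receive only $y_{j,1},\dots,y_{j,r-1}$, which is impossible. This proves the claim.

Taking $r=t$ and applying Lemma \ref{lists} reduces unsatisfiability to safety in polynomial time. A violation together with an exposing matching certifies that a profile is not safe. This proves (i).

For (ii), we may assume $\varepsilon<1$. Take $r=k+1\ge4$ blocks of nearly equal size. Then $n-K=k$ and $n=O(2^{t/r}+q)$. Up to factors polynomial in $t$ and $q$, the profile can be written down in time $n^3$. An algorithm with running time $O(n^{r-\varepsilon})$ would thus decide satisfiability in time $2^{(1-\varepsilon/r)t}(t+q)^{O(1)}$, whatever the width of the clauses. This contradicts SETH.

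\medskip\noindent
[Part (iii)] We use the standard encoding of parity by a path in a matching problem. Given bits $w_1,\dots,w_t$, consider the nodes $(i,\pi)$ with $0\le i\le t$ and $\pi\in\{0,1\}$. For $i<t$, the \emph{successor} of $(i,\pi)$ is $(i+1,\pi+w_{i+1}\bmod 2)$. Let $I$ be the set of nodes other than $(t,1)$, let $Y$ be the set of nodes other than $(0,0)$, and let $V=\{z\}$. Thus $r=1$ and $n=K$. A row lists its own node if that node is in $Y$, then its successor if it has one, and then $z$.

A solution is a bijection $I\to Y$ that sends each node to itself or to its successor. It must send $(0,0)$ to its successor. By induction, no row on the path of successors from $(0,0)$ can be sent to itself. If $\sum_i w_i$ is even, this path ends at the row $(t,0)$, which has no successor, so there is no solution. If the sum is odd, the path ends at $(t,1)$. Shifting along the path and fixing all other nodes is then a solution. By Lemma \ref{lists}, the profile is safe if and only if $\sum_iw_i$ is even.

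For fixed $t$, the agents, the couple and the capacities do not depend on the bits, and each hospital's preference depends on at most one bit. A basic statement with given arguments therefore depends on a bounded number of bits, and is computed by a circuit of bounded size. Replace each quantifier in a first-order condition by an AND or OR gate over the $O(t)$ doctors or hospitals. If the condition were equivalent to safety, we would obtain circuits for parity of constant depth and polynomial size, with NOT gates and unbounded fan-in AND and OR gates. No such circuits exist, by the theorem of Furst, Saxe and Sipser \cite{fss} and Ajtai \cite{ajtai}.
\end{proof}

\begin{remark}\label{strong}
The three lower bounds remain true if extensions must also satisfy the stronger requirement, used in \cite{kr}, that a couple prefers any two jobs to any pair involving $\lambda$. It suffices to check Lemma \ref{lists} when a solution exists. With the matching $\nu$ built there, Step 1 gives $\mu(f)=\mu(m)=a$. In Step 2, add a large constant to $u_f(g)$ and $u_m(g)$ for every hospital $g$. Individual rankings are unchanged, and $(h,h)$ still beats every pair not involving $h$. Property \eqref{star} now follows directly from Lemma \ref{two}: all other doctors are single, and $a$ ranks them below both $f$ and $m$. So Step 4 applies as before.
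\end{remark}

\section{A lower bound for conditions on couples' preferences}\label{couplesec}
Example \ref{ex2} shows that extreme-altruism is not necessary when hospitals accept all doctors. The next theorem shows that it cannot be repaired by an efficiently testable condition, unless $\mathrm P=\mathrm{NP}$. In this section doctors may prefer unemployment to some hospitals.

\begin{theorem}\label{couples}
Deciding whether $P_C$ is safe is coNP-hard, even if $K=n$, all capacities are two, and all couples but one satisfy extreme-altruism.
\end{theorem}
\begin{proof}
Take a CNF formula with $t$ variables and $q$ clauses, each with three distinct literals. Create hospitals $x_0,x_1,\dots,x_t$, a hospital $\ell$ for each of the $2t$ literals, and hospitals $y_{j,1},y_{j,2},y_{j,3}$ for each clause $j$. Let $T$ consist of all the hospitals $x_i$ and $y_{j,i}$. The following doctors are \emph{active}. For each, we list in order the hospitals preferred to $\lambda$.
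\begin{center}
\begin{tabular}{l l l}
\hline
$p_g$ & $g$ & for each hospital $g\ne x_0$ above\\
$a_\ell$ & $x_i,\ \ell$ & for each literal $\ell$ of variable $i$\\
$b_{j,\ell}$ & $y_{j,1},\ y_{j,2},\ \ell,\ y_{j,3}$ & for each literal $\ell$ of clause $j$\\
$m$ & $T$, in any order & \\
\hline
\end{tabular}
\end{center}
Each active doctor has a \emph{passive} partner who ranks $\lambda$ first, and the partner of $m$ is $f$. There are also two single doctors. To obtain $K=n$, add $1+2t+3q$ hospitals that all members of couples rank below $\lambda$.

Each couple other than $c=\{f,m\}$ compares pairs first by the passive member's preference, and then by the active member's. Such a couple is responsive and satisfies extreme-altruism. The couple $c$ adds utilities, chosen without ties so that $u_f(\lambda)=u_m(\lambda)=0$, $u_f(g)\in(-2,-1)$ for $g\in H$, $u_m(g)\in(2,3)$ for $g\in T$, and $u_m(g)<0$ for $g\in H\setminus T$. We show that $P_C$ is safe if and only if the formula is unsatisfiable.

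Suppose that $P_C$ is not safe. Take an extension in which hospitals accept all doctors and no matching is stable, and let $\mu$ be individually stable. All passive doctors are unemployed at $\mu$. If $m$ were employed, then $\mu(m)\in T$, and no couple would prefer any pair $(g,g)$ with $g\in H$ to its assignment. This contradicts Lemma \ref{one}. So $m$ is unemployed, and every hospital in $T$ is full.

Hospital $x_0$ can be filled only by the two singles. The six positions of clause $j$ must then be filled by its three doctors $p_g$ and its three doctors $b_{j,\ell}$. In particular some $b_{j,\ell}$ is at $y_{j,3}$. This doctor prefers $\ell$, so $\ell$ is full, and the only doctors left to fill it are $p_\ell$ and $a_\ell$. Thus every clause contains a literal $\ell$ with $\mu(a_\ell)=\ell$. No two such literals are complementary, because a full $x_i$ holds $a_\ell$ for at least one literal $\ell$ of variable $i$. Hence the formula is satisfiable.

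Conversely, take a satisfying assignment and define $\mu$ as follows. Put the singles at $x_0$ and each $p_g$ at $g$. Put $a_\ell$ at $\ell$ if $\ell$ is true, and at the corresponding $x_i$ otherwise. For each clause $j$, choose a true literal $\ell$, put $b_{j,\ell}$ at $y_{j,3}$, and put its other two doctors $b_{j,\ell'}$ at $y_{j,1}$ and $y_{j,2}$, one at each. All remaining doctors, including $m$, are unemployed.

Let the singles accept only $x_0$. Let hospitals accept all doctors and have lexicographic preferences. Each hospital $g\ne x_0$ ranks the members of $\mu(g)$ first, while $x_0$ ranks $f$ first and the two singles next. Every hospital that a doctor prefers to his or her assignment is full of doctors whom it ranks higher. So $\mu$ is individually stable.

Suppose that $\sigma$ is stable. No doctor ranks $\sigma(d)$ below $\lambda$, since moving that doctor alone to $\lambda$ would give a block. In particular the passive doctors are unemployed, and Lemma \ref{two} shows that $\sigma$ is individually stable. By Remark \ref{classical}(ii), $m$ is unemployed at $\sigma$. Hospital $x_0$ prefers $\{f,m\}$ to every feasible set without $f$, and $(x_0,x_0)P_c(\lambda,\lambda)$. So $c$ blocks $\sigma$, a contradiction. Hence $P_C$ is not safe.
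\end{proof}

\section{Concluding remarks}\label{conc}
The simplicity of the conditions in \cite{krs} depends on the freedom of the other side to refuse a match. When doctors may refuse, only requirement (a) of Definition \ref{exposed} matters, and it concerns one hospital. When they may not, the candidates who would protect that hospital from a blocking couple must be hired elsewhere. This adds (b) and (c), which are the source of the lower bounds in Theorem \ref{lower}.

Two questions remain. First, for couples we have proved only a lower bound, and we do not know whether safety of $P_C$ is in coNP. Second, under the stronger form of unemployment aversion in Remark \ref{strong}, the lower bounds and Theorem \ref{exact}(i) hold, but Theorem \ref{exact}(ii) does not. To see this, give $h_2$ the ranking $s_2,f,m,s_1$ in Example \ref{ex1}. The violation is exposed by $\nu(h_1)=\{s_1\}$ and $\nu(h_2)=\{s_2,f\}$. Yet the matching with $f,s_1$ at $h_1$ and $s_2,m$ at $h_2$ can be blocked only if $f$ takes the position of $m$ and leaves $m$ unemployed. We do not know the exact condition under that stronger assumption.

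\end{document}
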